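# Uniform expressivity of template graph neural networks without bounds on counting or depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo and Virtema proved that template graph neural networks ($\mathcal T$-GNNs) with bounded aggregation and a fixed number of layers have the expressive power of graded template modal logic $\mathrm{GML}(\mathcal T)$. We replace both bounds by one semantic condition: definability in monadic second-order logic (MSO) over the template relations. For every finite $\mathcal T$, the definable networks of fixed depth correspond to $\mathrm{GML}(\mathcal T)$, the recurrent ones to a graded template $\mu$-calculus, and the halting ones to its extension by an outermost global modality. For the edge template, this proves the graded Janin–Walukiewicz theorem over finite graphs, which was open. We then show that definability over the edge relation behaves very differently. Once edge aggregation is combined with global readout, or over undirected graphs with any connected template other than a star, no recursively enumerable set of first-order formulae defines exactly the expressible first-order classifiers. This answers negatively the question of finding a fragment of first-order logic that characterises GNNs with readout.

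## 1 Introduction

The uniform expressivity of a graph neural network (GNN) architecture is the class of node classifiers that a single network can compute on all graphs. Barceló et al. (2020), using a theorem of Otto (2019), showed that the first-order (FO) classifiers of aggregate-combine GNNs (AC-GNNs) are those of graded modal logic (GML). The same holds with monadic second-order logic (MSO) in place of FO; see Kuusisto and Lutz (2026).

Cuenca Grau, Feng, and Wałęga (2026) obtained characterisations by bounding the multiplicities that aggregation can distinguish. Luo and Virtema (2026) extended this approach to networks that aggregate over embeddings of small patterns, called templates. Their main theorem says that, for each finite set $\mathcal T$ of templates, bounded $\mathcal T$-GNNs of fixed depth are as expressive as $\mathrm{GML}(\mathcal T)$. They ask for extensions to unbounded aggregation and to recursion. Each direction meets an open problem already for two-node templates.

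For recursion, logical characterisations were given by Pflueger, Tena Cucala, and Kostylev (2024) and by Ahvonen et al. (2024). Bollen et al. (2025) showed that halting recurrent GNNs express the whole graded $\mu$-calculus. A converse relative to MSO requires a graded version of the theorem of Janin and Walukiewicz (1996) over finite graphs. The graded theorem is known when infinite structures are allowed (Janin and Lenzi 2001). Colcombet, Doumane, and Kuperberg (2025) proved the ungraded theorem over finite graphs. The graded finite case is recorded as open by Bonet (2026).

For unbounded aggregation, particular numerical architectures have been related to logics with arithmetic (Benedikt et al. 2024; Grohe 2024). The FO classifiers of GNNs with global readout (ACR-GNNs) have resisted characterisation. Hauke and Wałęga (2026) showed that they go beyond two-variable counting logic. Funk and Kojelis (2026) characterised them when degrees or local aggregation are bounded, and left the general case open.

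**Our contributions.** We settle both problems, at the level of templates.

A $\mathcal T$-GNN sees a graph only through its sets of template embeddings. It can therefore be run on any structure with such relations, which we call a frame. Theorem 17 characterises, for every finite $\mathcal T$, the fixed-depth, recurrent and halting networks whose behaviour on frames is MSO-definable. Aggregation is arbitrary. Every bounded network of fixed depth is definable, so the equivalence of Luo and Virtema is a special case. For the edge template, frames are just loop-free graphs, and we obtain the graded Janin–Walukiewicz theorem over finite graphs (Corollary 18).

Theorem 24 shows that frames cannot in general be replaced by graphs, whichever fragment of FO one proposes in place of $\mathrm{GML}(\mathcal T)$. In particular, the FO classifiers of ACR-GNNs have no effective syntax. Over undirected graphs, we classify all finite sets of connected templates that contain the edge (Corollary 25).

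Proposition 5 and Section 4.2 adapt the method of Colcombet, Doumane, and Kuperberg. Set-systems, yields, profiles and extremal contexts are their ideas. We give full proofs because we need one finite state set for infinitely many letters of unbounded rank. Section 4.3 then supplies the counting bound that the graded case requires.

## 2 Preliminaries

**Graphs and templates.** Graphs are finite and directed, and nodes are labelled by subsets of a finite set $\mathrm{AP}$. A graph is *undirected* if its edge relation is symmetric and irreflexive.

A *template* $T$ has nodes $0,\dots,n_T$, root $0$, and disjoint sets $E^+$ and $E^-$ of pairs of nodes. An *embedding* of $T$ at a node $v$ is an injective map $f$ with $f(0)=v$ that sends $E^+$ to edges and $E^-$ to non-edges. The group $\mathrm{Aut}(T)$ consists of the permutations that fix $0$ and preserve $E^+$ and $E^-$. The two-node templates $T_1$ and $T_2$ require, respectively, an edge and a non-edge from $0$ to $1$.

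Throughout, $\mathcal T$ is a finite set of templates. We assume $n_T\ge1$, since a one-node template can be treated as a proposition.

**Frames.** A *$\mathcal T$-frame* is a finite labelled set $(V,\lambda)$ together with, for each $T\in\mathcal T$, a set $R_T$ of injective tuples $f\colon\{0,\dots,n_T\}\to V$. We require $R_T$ to be closed under $f\mapsto f\circ\pi$ for $\pi\in\mathrm{Aut}(T)$. Write $R_T(v)$ for the tuples with $f(0)=v$. A graph is viewed as the frame in which $R_T$ is the set of all embeddings of $T$. MSO over frames uses the propositions and the relations $R_T$.

**Template GNNs.** Following Luo and Virtema, a *layer* with templates $T^1,\dots,T^m\in\mathcal T$ updates real feature vectors by
$$\lambda^l(v)=\mathrm{comb}\Big(\lambda^{l-1}(v),\ \big(\mathrm{agg}_j\{\!\{\mathrm{agg}_{T^j}(\lambda^{l-1}\circ f)\mid f\in R_{T^j}(v)\}\!\}\big)_{j\le m}\Big).$$
Each $\mathrm{agg}_T$ ignores the root and is invariant under $\mathrm{Aut}(T)$. The functions are otherwise arbitrary. A *$\mathcal T$-GNN* is a finite sequence of layers followed by a Boolean function $\mathrm{cls}$. It is *bounded* if, for some $c$, no $\mathrm{agg}_j$ distinguishes between multiplicities that are at least $c$. A network *captures* the class of pointed frames, or pointed graphs, that it accepts.

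**Weisfeiler–Leman colours and bisimulation.** Put $\mathrm{col}^0(v)=\lambda(v)$. The colour $\mathrm{col}^l(v)$ consists of $\mathrm{col}^{l-1}(v)$ and the multisets $\{\!\{\mathrm{col}^{l-1}\circ f\mid f\in R_T(v)\}\!\}$ for $T\in\mathcal T$. For $\mathcal T=\{T_1\}$, we speak of 1-WL colours.

A class is captured by an $l$-layer $\mathcal T$-GNN if and only if membership is determined by $\mathrm{col}^l$. Indeed, colours determine features by induction. Conversely, a network can compute integer codes of colours, because an $\mathrm{Aut}(T)$-invariant multiset of tuples is determined by the multiset of their orbits.

A *graded bisimulation* is a label-preserving relation $Z$ between two frames with the following property. For $(v,v')\in Z$ and $T\in\mathcal T$, some bijection $R_T(v)\to R_T(v')$ matches tuples that are componentwise related by $Z$. It is *global* if every node of either frame is related to some node of the other.

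**Logical tools.** The logic $\mathrm{GML}(\mathcal T)$ has propositions, Boolean connectives, and formulae $\langle T\rangle^{\ge j}(\varphi_1,\dots,\varphi_{n_T})$ with $j\ge1$. Such a formula holds at $v$ if at least $j$ tuples $f\in R_T(v)$ have $f(i)\models\varphi_i$ for all $i\geq 1$.

We use two standard facts about MSO (Courcelle and Engelfriet 2012). Preimages of MSO-definable classes under MSO transductions are MSO-definable. When two structures are glued along a fixed number of distinguished elements, the truth of a fixed sentence depends only on their MSO types of some fixed rank.

We also use that $\omega$-regular languages are the MSO-definable ones and have deterministic parity automata, and that parity games are positionally determined (Grädel, Thomas, and Wilke 2002).

## 3 Recurrent Template GNNs

We consider two ways of reading an answer from an unbounded computation.

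**Definition 1 (Recurrent and halting template GNNs).** An initialisation map from labels to vectors and a single layer determine features $\lambda^0,\lambda^1,\dots$ on every frame.

- A *recurrent $\mathcal T$-GNN* also specifies an arbitrary set of accepting sequences. It accepts $v$ if $(\lambda^l(v))_{l\ge0}$ belongs to this set.
- A *halting $\mathcal T$-GNN* instead specifies Boolean functions $\mathrm{hlt}$ and $\mathrm{cls}$. On every frame, there must be an $l$ with $\mathrm{hlt}(\lambda^l(u))=1$ for all nodes $u$. The output at $v$ is $\mathrm{cls}(\lambda^l(v))$ for the least such $l$.

The first model includes acceptance by a stabilising output bit (Pflueger, Tena Cucala, and Kostylev 2024) and by a visit to an accepting vector (Ahvonen et al. 2024). The second uses the halting rule of Bollen et al. (2025).

**Proposition 2.** *Recurrent $\mathcal T$-GNNs are invariant under graded bisimulations. Halting $\mathcal T$-GNNs are invariant under global graded bisimulations.*

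*Proof.* By induction, related nodes have equal features at every step. If the bisimulation is global, the two computations therefore halt at the same step. ∎

## 4 Bisimulation Invariance and Automata

Fix a class $\mathcal C$ of pointed frames that is invariant under graded bisimulation. We show that MSO-definability yields a parity automaton that counts only up to a constant. The argument uses nothing about a template except its size and its automorphism group.

### 4.1 Systems

A *letter* is a tuple $(\ell;T^1,\dots,T^m)$ with $\ell\subseteq\mathrm{AP}$, $m\ge0$ and $T^j\in\mathcal T$. Its *rank* is $\sum_j n_{T^j}$.

**Definition 3 (System).** A *system* is a finite set of vertices with a start vertex. Each vertex has a letter and one $i$-successor for each $i$ from $1$ to the rank of the letter. The successors are split into consecutive groups, called *hyperedges*, of types $T^1,\dots,T^m$. A *homomorphism* preserves letters, $i$-successors and the start.

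A system $S$ describes a pointed frame $F(S)$. The distinguished node stands for the start vertex, and has *position* $0$ and *phase* $0$. The other nodes are the quadruples $(e,i,j,s)$, where $e$ is a hyperedge of some type $T$, $1\le i\le n_T$, $0\le j\le\max_{T'}n_{T'}$ and $s\in\mathbb Z_3$. Such a node stands for the $i$th target of $e$, and has position $i$ and phase $s$. Nodes inherit the labels of the vertices they stand for.

Suppose that $y$ stands for $v$ and has position $i$ and phase $s$. For each hyperedge $e$ of type $T$ at $v$, put
$$\big(y,(e,1,i,s+1),\dots,(e,n_T,i,s+1)\big)$$
and its $\mathrm{Aut}(T)$-orbit into $R_T$.

Conversely, a pointed frame $(F,v)$ gives a system $S(F,v)$ on the same nodes, with one hyperedge for a chosen representative of each orbit of tuples. The relation "stands for" is a graded bisimulation between $F(S(F,v))$ and $(F,v)$. Hence, for
$$L=\{S\mid F(S)\in\mathcal C\},$$
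we have $(F,v)\in\mathcal C$ if and only if $S(F,v)\in L$.

The *incidence structure* of a system has the vertices and hyperedges as elements. It records the start, the labels, and the type, source and $i$th target of each hyperedge. **For the rest of Section 4, assume that $L$ is MSO-definable on incidence structures.** This holds whenever $\mathcal C$ is MSO-definable, since $S\mapsto F(S)$ is an MSO transduction.

An *$n$-piece* is defined like a system, except that successors may also be *exits* $1,\dots,n$. Each exit may be used any number of times. A *context* $C$ of rank $n$ is a system in which one vertex, the *hole*, has $n$ successors and no letter. The system $C[p]$ replaces the hole by the $n$-piece $p$. The start of $p$ takes the place of the hole, and exit $i$ leads to the $i$-successor of the hole. Two $n$-pieces $p,p'$ are *interchangeable* if $C[p]\in L\Leftrightarrow C[p']\in L$ for all $C$.

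In a one-vertex piece whose successors are all exits, the *shape* of a hyperedge is its type together with its tuple of exits.

**Proposition 4.**

1. *If there is a homomorphism $S\to S'$, then $S\in L\Leftrightarrow S'\in L$. Membership is also unaffected by reordering the hyperedges at a vertex, or by permuting the targets of a hyperedge by an automorphism of its type.*
2. *For each $n$, interchangeability of $n$-pieces has finite index.*
3. *For each $n$, there is $t\ge1$ with the following property. Two one-vertex $n$-pieces with the same label, whose successors are all exits, are interchangeable if their numbers of hyperedges of each shape are equal or both at least $t$.*

*Proof.* For (1), relate the nodes that stand for corresponding vertices. This is a graded bisimulation. For (2), pieces of the same MSO type of sufficiently high rank, with the start and exits distinguished, are interchangeable by the gluing property. For (3), these pieces consist of their distinguished elements and a set partitioned into finitely many shapes. MSO of fixed rank counts the parts of such a set only up to a threshold. ∎

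A *petal* is a $1$-piece or the empty piece $\varepsilon$, whose start is its exit. We regard $\varepsilon$ as interchangeable only with itself. Let $K$ be the number of classes of petals. For a map $\kappa$ on exits, $\kappa p$ denotes $p$ with its exits renamed by $\kappa$.

**Proposition 5.** *For each context $C$ of rank $n$, there are $k\le K$, a surjection $\kappa\colon\{1,\dots,n\}\to\{1,\dots,k\}$, and a context $C^*$ of rank $k$ such that, for all $n$-pieces $p$,*
$$C[p]\in L\iff C^*[\kappa p]\in L.$$

*Proof.* Let $h$ be the hole. For $1\le i\le n$, obtain a petal $m_i$ from $C$ by turning $h$ into the exit and starting at the $i$-successor of $h$. If that successor is $h$, take $m_i=\varepsilon$. Define $m_0$ likewise from the start of $C$.

Let $C'$ consist of $h$ and disjoint copies of $m_0,\dots,m_n$, whose exits lead to $h$. Its start is that of $m_0$, and the $i$-successor of $h$ is the start of $m_i$. Then $C'[p]$ maps homomorphically to $C[p]$.

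Number the classes of $m_1,\dots,m_n$ from $1$ to $k$, and let $\kappa(i)$ be the class of $m_i$. Replace these petals, one at a time, by fixed representatives of their classes. The resulting system maps homomorphically to $C^*[\kappa p]$, where $C^*$ is built like $C'$ from $m_0$ and the $k$ representatives. None of these steps changes membership in $L$. ∎

### 4.2 From invariance to automata

**Definition 6 (Set-system).** A *set-system* is a countable set of vertices with letters, in which each vertex has a set of $i$-successors for each $i$ up to its rank, and there is a set of start vertices. These sets may be empty. Homomorphisms preserve letters, $i$-edges and start vertices. A *yield* of a set-system $\Gamma$ is a system that maps homomorphically to $\Gamma$. We call $\Gamma$ *good* if all its yields belong to $L$.

A system is good exactly when it belongs to $L$. A set-system that maps homomorphically to a good one is good.

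A *covering* is a homomorphism with finite fibres that maps the start vertices onto the start vertices, and the $i$-successors of each vertex onto those of its image.

**Proposition 7.** *If $\pi\colon\Gamma'\to\Gamma$ is a covering, then $\Gamma'$ is good if and only if $\Gamma$ is.*

*Proof.* Suppose that $\Gamma'$ is good, and let $f\colon S\to\Gamma$ be a yield. There are finitely many pairs $(s,y)$ with $f(s)=\pi(y)$. The surjectivity conditions let us choose a start and successors among these pairs so that both projections are homomorphisms. The resulting system is a yield of $\Gamma'$ and maps to $S$. Hence $S\in L$. The other direction was noted above. ∎

A *component* is a set-system whose successor sets may also contain a single exit. Let $\Gamma$ be a set-system with one hole $h$ of rank one. In $\Gamma[P]$, the start vertices of the component $P$ take the place of $h$, and its exit leads to all successors of $h$. Write $P\approx P'$ if, for every such $\Gamma$, the set-system $\Gamma[P]$ is good exactly when $\Gamma[P']$ is.

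**Proposition 8.** *The relation $\approx$ has finite index.*

*Proof.* A piece *maps to* $P$ if it has a homomorphism to $P$ that sends all exits to the exit. The *profile* of $P$ is the set of interchangeability classes of $k$-pieces, for $k\le K$, that contain a piece mapping to $P$. There are finitely many profiles. Suppose that $P$ and $P'$ have the same profile and that $\Gamma[P]$ is good. We show that every yield $Y$ of $\Gamma[P']$ is in $L$.

A *skeleton* is a system with any number of holes, of any ranks, together with a map to $\Gamma$. The map sends holes to $h$, sends their successors to successors of $h$, and is otherwise a homomorphism. Filling all holes with pieces that map to $P$ gives a yield of $\Gamma[P]$.

Let $X$ be the set of vertices of $Y$ that are mapped into $P'$. Call an edge of $Y$ *internal* if it is mapped to an edge of $P'$. Replace $X$ by one hole for each $y\in X$ that is mapped to a start vertex of $P'$. Fill this hole with a copy of $X$ that starts at $y$, retains the internal edges, and has a separate exit for each other edge with source in $X$. Every non-internal edge with target in $X$ ends at such a vertex $y$, and we direct it to the corresponding hole. Treat the start in the same way. This gives a skeleton, filled with pieces that map to $P'$, and the filled system maps homomorphically to $Y$.

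Consider one of its holes, and write the filled system as $C[p']$. Take $\kappa$ and $C^*$ from Proposition 5. Since $\kappa p'$ maps to $P'$, it is interchangeable with a piece that maps to $P$. As $\kappa$ is surjective, that piece has the form $\kappa p$, where $p$ has the same rank as $p'$ and maps to $P$. By Proposition 5, replacing $p'$ by $p$ does not change membership in $L$.

Do this for each hole in turn. The result is a yield of $\Gamma[P]$, so $Y\in L$. ∎

The product $PR$ of two components leads the exit of $P$ to the start vertices of $R$. The set-system $R^\omega$ leads the exit of $R$ to its own start vertices. Since $\approx$ allows all surrounding set-systems, it is a congruence for the product. Its classes thus form a finite semigroup $\mathbb S$. Write $[P]$ for the class of $P$. The next argument goes back to Wilke (1993).

**Proposition 9.** *There is an $\omega$-regular $W\subseteq\mathbb S^\omega$ such that, for all components and all $m,n\ge1$, the set-system $P_1\cdots P_m(R_1\cdots R_n)^\omega$ is good if and only if*
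$$[P_1]\cdots[P_m]\big([R_1]\cdots[R_n]\big)^\omega\in W.$$

*Proof.* Let $g([P],[R])$ be $1$ if $PR^\omega$ is good and $0$ otherwise. This is well defined. Proposition 7 gives
$$g(s,t^n)=g(s,t)=g(st,t),\qquad g(s,tt')=g(st,t't).$$
Extend $g$ to nonempty words by taking products. Let $W$ consist of the words $u'v_1v_2\cdots$ for which there are $s,t$ with $g(s,t)=1$ such that $u'$ has product $s$ and every $v_i$ has product $t$. This language is $\omega$-regular, and $g(u,v)=1$ implies $uv^\omega\in W$.

Conversely, suppose that $uv^\omega$ has such a factorisation. Two of its cut points lie beyond $u$ and are congruent modulo $|v|$. Let $y$ be the prefix up to the first, and $z$ the factor between them. The identities give $g(y,z)=g(s,t)=1$. Also, $y=uv^mv'$ and $z=(v''v')^n$ for some $m,n$ and some splitting $v=v'v''$. Hence $g(u,v)=g(y,z)=1$. ∎

We next reduce goodness to a condition on paths. Let $v$ be a vertex of $\Gamma$ with a letter $a$ of rank $n$. A *box* for $a$ is a tuple $M=(M_0,\dots,M_n)$ of sets of petals, taken up to isomorphism. Inclusions and unions of boxes are componentwise.

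Form $\Gamma+(v,M)$ by adding, for each $i$, a fresh copy of every petal in $M_i$, with its exit leading to $v$. The start of the copy becomes an additional $i$-successor of $v$ if $i\ge1$, and an additional start vertex if $i=0$. For $\varepsilon$, this start is $v$ itself.

Let $B(a,M)$ be the result of adding $M$ to a lone vertex with letter $a$, no edges and no start. Call $M$ *good* if $B(a,M)$ is good. A yield uses only finitely many petals, so the union of a chain of good boxes is good. Every good box is therefore contained in a maximal good box. We call these *maximal boxes*.

Finally, define the box $N(\Gamma,v)$. For $i\ge1$, its $i$th set consists of the petals that map homomorphically into $\Gamma$ with the exit sent to $v$, no vertex sent to $v$, and the start sent to an $i$-successor of $v$. For $i=0$, the start is sent to a start vertex of $\Gamma$.

**Proposition 10.** *The set-system $\Gamma+(v,M)$ is good if and only if $N(\Gamma,v)\cup M$ is good. In particular, for maximal $M$, it is good if and only if $N(\Gamma,v)\subseteq M$.*

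*Proof.* Put $B=B(a,N(\Gamma,v)\cup M)$. It maps homomorphically to $\Gamma+(v,M)$, which gives one direction.

For the other, let $f\colon Y\to\Gamma+(v,M)$ be a yield, and let $X$ be the preimage of $\Gamma\setminus\{v\}$. Every edge entering or leaving $X$ has its other end in $f^{-1}(v)$. Give each entering edge, and the start if it lies in $X$, a private copy of $X$. With $f^{-1}(v)$ read as the exit, each copy is a petal in the appropriate set of $N(\Gamma,v)$. Edges within $f^{-1}(v)$, and a start in $f^{-1}(v)$, are accounted for by $\varepsilon$. The new system thus maps both to $Y$ and to $B$. If $B$ is good, then $Y\in L$. ∎

**Definition 11 (Automaton).** An *automaton* has a finite set $Q$ of states with priorities in $\mathbb N$, an initial state $q_0$, and an arbitrary set $\Delta$ of transitions $(q,a,q_1,\dots,q_n)$, where $a$ has rank $n$.

A *run* on a system assigns states to its vertices, with $q_0$ at the start, so that each vertex and its successors form a transition. On every infinite path from the start, the greatest priority seen infinitely often must be even. The automaton *accepts* $S$ if some system that maps homomorphically to $S$ has a run.

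**Proposition 12.** *Some automaton accepts exactly $L$.*

*Proof.* Let $M$ be a maximal box for a letter $a$ of rank $n$. For $1\le i\le n$, obtain a component $E(a,M,i)$ from $B(a,M)$ by making the exit an additional $i$-successor of the central vertex. Let $E(a,M,0)$ be $B(a,M)$, with the exit unused. Obtain $D(a,M,i)$ from $E(a,M,i)$ by making the central vertex the only start. Put
$$c(a,M,i)=\big([E(a,M,i)],[D(a,M,i)]\big)\in\mathbb S^2.$$

Let $W'$ consist of the words $(e_0,d_0)(e_1,d_1)\cdots$ such that
$$d_0d_1d_2\cdots\in W\quad\text{and}\quad e_jd_{j+1}d_{j+2}\cdots\in W\ \text{ for all }j.$$
It is MSO-definable, so it has a deterministic parity automaton, whose steps we write as $q\cdot c$. Our automaton has the same states, initial state and priorities. It has the transition $(q,a,q_1,\dots,q_n)$ if some maximal box $M$ for $a$ satisfies:

- $q_i=q\cdot c(a,M,i)$ for $1\le i\le n$;
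- the word $c(a,M,0)^\omega$ is accepted from $q$.

Suppose that each vertex $v$ of a system $S$, with letter $a_v$, is assigned a maximal box $M^v$. Let $S^+$ be the result of adding all these boxes. A *route* begins at the start of $S$. It either follows edges forever, or eventually stays at one vertex and takes direction $0$ forever. Its word has the symbol $c(a_v,M^v,i)$ for each step in direction $i$ at $v$.

*Every $S\in L$ is accepted.* Start from the good set-system $\Gamma=S$ and process the vertices of $S$ in turn. By Proposition 10 with the empty box, $N(\Gamma,v)$ is good. Choose a maximal box $M^v\supseteq N(\Gamma,v)$ and replace $\Gamma$ by $\Gamma+(v,M^v)$, which is again good. Thus $S^+$ is good.

For an ultimately periodic route, each product of components tested by $W'$ maps homomorphically to $S^+$. By Proposition 9, the word of the route is in $W'$. Now take the reachable part of the product of $S$ with the word automaton. It maps to $S$. The routes ending in direction $0$ show that all its transitions are in $\Delta$. It satisfies the parity condition on ultimately periodic paths, and hence, being finite, on all paths. So it has a run.

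*Every system $S$ with a run is in $L$.* We may assume that all vertices are reachable. Choose boxes $M^v$ that witness the transitions. Then every route has its word in $W'$. Suppose that $S\notin L$, so that $S^+$ is not good.

Process the vertices $v$ of $S$ in turn, writing the current set-system as $\Gamma+(v,M^v)$. It is not good, so Proposition 10 gives an $i$ with $N(\Gamma,v)_i\not\subseteq M^v_i$. Delete all original edges out of $v$ except the one in direction $i$; if $i=0$, delete all of them. This does not change $N(\Gamma,v)_i$. By Proposition 10, the result is still not good.

At the end, each vertex of $S$ has a single chosen direction. Some yield outside $L$ starts either at the start of $S$ or at a start contributed by some $M_0^v$. Keep only that start, or only the starts from $M^v_0$, and follow the chosen directions from the start of $S$, or from $v$. This gives an ultimately periodic sequence of steps. Its product of components, of the form $DDD\cdots$ in the first case and $EDD\cdots$ in the second, has a covering to the remaining set-system. By Propositions 7 and 9, its word is not in $W$. Since $v$ is reachable in $S$, the sequence is in both cases a suffix of a route. This contradicts the definition of $W'$.

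By Proposition 4(1), every accepted system is in $L$. ∎

### 4.3 Bounding the counting

The set $\Delta$ may depend on the numbers of hyperedges in an arbitrary way. We now remove this dependence.

A transition decorates each hyperedge of type $T$ with a tuple of states. The *kind* of the hyperedge is $T$ together with the $\mathrm{Aut}(T)$-orbit of this tuple. There are finitely many kinds. The *$c$-signature* of a transition consists of its source state, its label, and the number of hyperedges of each kind, capped at $c$.

**Proposition 13.** *For some $c\ge1$, the class $L$ is accepted by an automaton in which membership of a transition in $\Delta$ depends only on its $c$-signature.*

*Proof.* Take the automaton of Proposition 12. Choose $t$ as in Proposition 4(3) for all ranks up to $K$. Let $b$ be the number of shapes over $K$ exits, and put $c=\max(1,bt)$. Let $\Delta'$ contain all transitions that have the $c$-signature of a transition in $\Delta$. Since $\Delta\subseteq\Delta'$, it suffices to show that a system $S$ with a $\Delta'$-run belongs to $L$.

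We modify $S$ one vertex at a time, keeping the assigned states. At a vertex $v$, choose $\delta\in\Delta$ with the $c$-signature of the current transition. Apply Proposition 5 to the current system with a hole at $v$. The map $\kappa$ gives each hyperedge at $v$ one of at most $b$ shapes.

Consider a kind whose number at $v$ differs from its number in $\delta$. Both numbers are at least $c$, so some shape occurs at least $t$ times within this kind. First delete hyperedges of this kind so that every shape that occurred more than $t$ times occurs exactly $t$ times. At most $c$ hyperedges of the kind remain. Then duplicate one whose shape occurs $t$ times until the number required by $\delta$ is reached.

After doing this for all kinds, the total number of hyperedges of each shape is unchanged up to the threshold $t$. By Propositions 4(3) and 5, membership in $L$ is unchanged. Reorder the hyperedges and apply template automorphisms to make the transition at $v$ equal to $\delta$. By Proposition 4(1), this does not change membership either.

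The transitions at other vertices are unaffected. No vertex has acquired a new vertex as a successor, so the parity condition persists. When all vertices have been processed, the system has a $\Delta$-run and lies in $L$. Hence $S\in L$. ∎

## 5 The Graded μ-Calculus and Template GNNs

### 5.1 Graded template μ-calculus

**Definition 14.** The formulae $\varphi$ of $\mu\mathrm{GML}(\mathcal T)$ and its tuple conditions $\beta$ are given by
$$\varphi::=\top\mid p\mid X\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle T\rangle^{\ge j}\beta\mid\mu X.\varphi,\qquad \beta::=@_i\varphi\mid\neg\beta\mid\beta\wedge\beta.$$
Here $j\ge1$ and $1\le i\le n_T$. In $\mu X.\varphi$, the variable $X$ occurs only under an even number of negations. A tuple $f$ satisfies $@_i\varphi$ if $f(i)\models\varphi$. The modality holds at $v$ if at least $j$ tuples in $R_T(v)$ satisfy $\beta$. The operator $\mu$ denotes the least fixed point, and $\nu$ its dual.

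The logic $\mu\mathrm{GML}^{\mathsf E}(\mathcal T)$ consists of the Boolean combinations of closed formulae $\varphi$ and expressions $\mathsf E\varphi$. The latter say that some node satisfies $\varphi$.

Boolean tuple conditions let us keep variables positive below. Without fixed points, they add nothing to $\mathrm{GML}(\mathcal T)$: write $\beta$ as a disjunction of mutually exclusive conditions $\bigwedge_i@_i\varphi_i$, and distribute the count $j$ among them.

**Proposition 15.** *Under the assumptions of Section 4, there are closed $\mu\mathrm{GML}(\mathcal T)$-formulae $(\varphi_q)_{q\in Q}$ such that $\varphi_{q_0}$ defines $\mathcal C$. Moreover, $\varphi_q\equiv\Phi_q(\vec\varphi)$, where each $\Phi_q(\vec X)$ has no fixed points, has modal depth at most one, and uses variables only under modalities.*

*Proof.* Take the automaton of Proposition 13. Its acceptance game on $S(F,v)$ has positions $(u,q)$. The first player chooses a transition from $q$ for the letter of $u$, and the second chooses a successor. A player who cannot move loses. By positional determinacy, $S(F,v)$ is accepted exactly when the first player wins from $(v,q_0)$.

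We first construct a formula $\Phi_q$, positive in $\vec X$, saying that some transition $(q,a,q_1,\dots,q_n)$ for the current letter has each $i$-successor in $X_{q_i}$.

For a kind $\gamma$, let $\beta_\gamma$ be the disjunction of $\bigwedge_i@_iX_{q_i}$ over the state tuples in $\gamma$. Its truth at a tuple depends only on the orbit of that tuple. Fix a permitted $c$-signature with source $q$ and counts $m(\gamma)$. For each $T$, we must assign kinds to the orbits in $R_T(u)$ so that each orbit satisfies the condition of its kind. Kind $\gamma$ must be used exactly $m(\gamma)$ times if $m(\gamma)<c$, and at least $c$ times otherwise.

Give $\gamma$ exactly $m(\gamma)$ mandatory slots. If $m(\gamma)=c$, add as many optional slots as there are orbits. We need a matching that covers all orbits and all mandatory slots. By the theorem of Mendelsohn and Dulmage (1958), one exists if and only if each of these two sets is covered by some matching.

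Every orbit has $g=|\mathrm{Aut}(T)|$ tuples. Let $I$ range over sets of kinds of type $T$, and put $m(I)=\sum_{\gamma\in I}m(\gamma)$. Hall's conditions for the two matchings are
$$\langle T\rangle^{\ge g\,m(I)}\bigvee_{\gamma\in I}\beta_\gamma\qquad\text{whenever }m(I)>0,$$
$$\neg\langle T\rangle^{\ge g\,m(I)+1}\neg\bigvee_{\gamma\notin I}\beta_\gamma\qquad\text{whenever }m(\gamma)<c\text{ for all }\gamma\in I.$$
Both are positive in $\vec X$. Conjoin them over all $T$ and $I$, add the label test, and take the disjunction over the finitely many signatures. This is $\Phi_q$.

The winning regions of a parity game are the solution of the equations $X_q=\Phi_q(\vec X)$ with greatest fixed points for even priorities, least fixed points for odd priorities, and higher priorities outermost. Eliminating the simultaneous fixed points gives the formulae $\varphi_q$. For both facts, see Arnold and Niwiński (2001). ∎

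### 5.2 From GNNs to logic and back

The next construction follows the counting algorithm of Bollen et al. (2025).

**Proposition 16.** *Each $\mathrm{GML}(\mathcal T)$-formula is captured by a bounded $\mathcal T$-GNN. Each closed $\mu\mathrm{GML}(\mathcal T)$-formula is captured by a bounded recurrent $\mathcal T$-GNN with a stabilising output bit. Each $\mu\mathrm{GML}^{\mathsf E}(\mathcal T)$-formula is captured by a bounded halting $\mathcal T$-GNN.*

*Proof.* Each node stores one bit per subformula and variable. Boolean operations are local. For $\langle T\rangle^{\ge j}\beta$, let a tuple $f$ send the number of $\pi\in\mathrm{Aut}(T)$ such that $f\circ\pi$ satisfies $\beta$. This message is automorphism-invariant. The sum of the messages is $|\mathrm{Aut}(T)|$ times the required count, and testing whether it reaches $j|\mathrm{Aut}(T)|$ needs only bounded aggregation. This proves the first claim.

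For fixed points, run passes $k=1,2,\dots$. In pass $k$, evaluate the formula recursively. Each call to a fixed-point subformula iterates its body $k+1$ times from the empty set. A node is *clean* in this pass if its bit never changes in the last iteration of a call.

The order of operations is independent of the input. Every node can therefore store the program position and the loop counters in its features, and a single layer can execute the next operation.

If all nodes are clean, induction on subformulae shows that every call computes the true fixed point. The same induction shows that all nodes are clean once $k\ge|V|$. Updating the output bit at the end of each pass proves the second claim.

For the third, let the formula be a Boolean combination of $\varphi_1,\dots,\varphi_m$ and $\mathsf E\varphi_1,\dots,\mathsf E\varphi_m$. Evaluate all $\varphi_j$ in each pass. Then spend one step on each $J\subseteq\{1,\dots,m\}$, in order of increasing size. In that step, a node votes to halt if it is clean and its bit for $\varphi_j$ is $0$ for all $j\notin J$. Its output interprets $\mathsf E\varphi_j$ as $j\in J$. Nodes do not vote to halt at other times. The first unanimous vote occurs in the first pass in which all nodes are clean, at $J=\{j\mid\mathsf E\varphi_j\text{ holds}\}$. ∎

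**Theorem 17.** *Let $\mathcal T$ be a finite set of templates, and let $\mathcal C$ be an MSO-definable class of pointed $\mathcal T$-frames.*

1. *$\mathcal C$ is captured by a $\mathcal T$-GNN if and only if it is definable in $\mathrm{GML}(\mathcal T)$.*
2. *$\mathcal C$ is captured by a recurrent $\mathcal T$-GNN if and only if it is invariant under graded bisimulation, if and only if it is definable in $\mu\mathrm{GML}(\mathcal T)$.*
3. *$\mathcal C$ is captured by a halting $\mathcal T$-GNN if and only if it is invariant under global graded bisimulation, if and only if it is definable in $\mu\mathrm{GML}^{\mathsf E}(\mathcal T)$.*

*In each case, the network can be chosen bounded.*

*Proof.* Proposition 16 gives the directions from logic to networks. Propositions 2 and 15 complete (2).

For (1), let $\mathcal C$ be captured by a network with $l$ layers. Given $F$, form a frame on $V\times\{0,\dots,l\}$, with labels inherited from $F$. Each tuple $f$ and each $j\ge1$ give the tuple
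$$\big((f(0),j),(f(1),j-1),\dots,(f(n_T),j-1)\big).$$
The nodes $v$ and $(v,l)$ have the same colour in round $l$.

Take the formulae of Proposition 15. Let $\psi_q^0$ be $\Phi_q$ with all modal subformulae replaced by $\bot$, and put $\psi_q^{j+1}=\Phi_q(\vec\psi^{\,j})$. By induction, $(v,j)\models\varphi_q$ if and only if $v\models\psi^j_q$ in $F$. Hence $\psi^l_{q_0}$ defines $\mathcal C$, and it has no fixed points.

For (3), by Proposition 2 it remains to define a class $\mathcal C$ that is invariant under global graded bisimulation. Add two binary relations $U,U'$ to the signature. For a pointed frame $(H,r)$ in the enlarged signature, let $H_r$ be the $\mathcal T$-frame generated from the $U$- and $U'$-successors of $r$ by following $\mathcal T$-tuples. Put $(H,r)\in\mathcal C'$ if $(H_r,v)\in\mathcal C$ for some $U$-successor $v$ of $r$.

The class $\mathcal C'$ is MSO-definable. It is invariant under graded bisimulation, because a bisimulation relating $r$ and $r'$ restricts to a global one between the generated frames. Apply Proposition 15 to $\mathcal C'$, and let $c\ge 1$ bound the counts in $\Phi_{q_0}$.

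Given $(F,v)$, take $c$ disjoint copies of $F$ and a new node $r$ with the empty label. Add a $U$-edge from $r$ to one copy of $v$, and $U'$-edges from $r$ to all nodes of the copies. Then $(F,v)\in\mathcal C$ if and only if $r\models\Phi_{q_0}(\vec\varphi)$.

On the copies, the $U$- and $U'$-modalities are false, so each $\varphi_q$ reduces to a $\mu\mathrm{GML}(\mathcal T)$-formula. At $r$, the propositions and the $\mathcal T$-modalities are false. A $U$-modality at $r$ is either false or tests a formula at $v$. A $U'$-modality with count at most $c$ tests whether some node of $F$ satisfies a formula. This gives a $\mu\mathrm{GML}^{\mathsf E}(\mathcal T)$-definition of $\mathcal C$. ∎

A bounded network of fixed depth has finitely many possible features in each layer, and by induction each is FO-definable on frames. Part (1) therefore contains the equivalence of Luo and Virtema. All three logics translate into MSO, so on frames the definability hypothesis is also necessary for the existence of a formula.

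**Corollary 18.** *An MSO-definable class of finite pointed directed graphs is invariant under graded bisimulation if and only if it is definable in the graded $\mu$-calculus. These are exactly the MSO classifiers of recurrent AC-GNNs. The MSO classifiers of halting AC-GNNs are the Boolean combinations of graded $\mu$-calculus formulae $\varphi$ and expressions $\mathsf E\varphi$.*

*Proof.* The $\{T_1\}$-frames are the loop-free graphs, so Theorem 17 gives the result for these. A graph with loops has the loop-free double cover on $V\times\mathbb Z_2$, with an edge $(u,s)\to(v,s+1)$ for each edge $u\to v$. Projection is a global graded bisimulation in the usual sense for graphs. It preserves the classes, formulae and networks in question. ∎

Graphs also suffice for some larger templates. Call $T$ a *cone* if $E^-=\emptyset$, there are no loops or edges into the root, the root has an edge to every other node, and the other nodes induce a weakly connected graph. The transitive triangle is an example.

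**Corollary 19.** *Let $T$ be a cone. An MSO classifier of directed graphs is captured by a $\{T\}$-GNN if and only if it is definable in $\mathrm{GML}(\{T\})$. It is captured by a recurrent $\{T\}$-GNN if and only if it is definable in $\mu\mathrm{GML}(\{T\})$.*

*Proof.* Obtain a graph $G(S)$ by drawing the edges of $T$ on every tuple of $F(S)$. The out-neighbours of a node $y$ form one copy of $T\setminus\{0\}$ per hyperedge, together with fewer than $n_T$ nodes that differ from $y$ only in position. The last two coordinates of the nodes ensure that no edges join these groups. By connectedness, the frame of $G(S)$ is exactly $F(S)$.

Let $\mathcal C$ be the class of frames accepted by the network. Since $S\mapsto G(S)$ is an MSO transduction, the associated class $L$ is MSO-definable. This is all that the proofs of Theorem 17(1) and (2) use. ∎

## 6 First-Order Classifiers and Effective Syntax

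We now return to definability over graphs for general $\mathcal T$.

**Definition 20 (Effective syntax).** Fix $\mathrm{AP}$ and a class of graphs. An *effective syntax* for $\mathcal T$ is a recursively enumerable set of FO formulae that define, over this class, exactly the FO classifiers captured by $\mathcal T$-GNNs.

Any characterising logic with a decidable grammar and a computable translation into FO gives an effective syntax. No computable translation into networks is required.

Over undirected graphs, we discard templates that never embed and take $E^+$ and $E^-$ to be symmetric and irreflexive. A template is *connected* if its $E^+$-graph is connected. It is a *star* if $E^-=\emptyset$ and its $E^+$-graph is a tree of diameter at most two.

Assume $T_1\in\mathcal T$. We treat two cases together:

- **(A)** $T_2\in\mathcal T$, over directed graphs or over undirected graphs;
- **(B)** $\mathcal T$ contains a connected template that is not a star, over undirected graphs.

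On loop-free graphs, $\{T_1,T_2\}$-GNNs and ACR-GNNs with arbitrary functions are equally expressive. Thus (A) includes global readout.

We use linear orders to give nodes distinct colours, and paths to encode directed pairs, as do Hauke and Wałęga (2026). The idea of refuting an effective syntax with the help of a decidable theory appears in Stolboushkin and Taitslin (1999).

### 6.1 Encoding a Diophantine equation

Every recursively enumerable set is Diophantine (Matiyasevich 1993). We can therefore fix nonzero polynomials $p_1,p_2\in\mathbb N[x_1,\dots,x_r]$ such that the complement of
$$\mathrm{Sol}=\{n\ge1\mid p_1(\vec x)=p_2(\vec x)\text{ for some positive }\vec x\text{ with }x_1=n\}$$
is not recursively enumerable. Write both polynomials as sums of monomials with coefficient one.

For positive $\vec x$ and $d$, define a structure $A(\vec x,d)$. Its *base* is the disjoint union of sets $X_1,\dots,X_r$ of sizes $x_1,\dots,x_r$, the set $I=\{1,\dots,d\}$, and sets $Y_1,Y_2$. The set $Y_j$ has one summand $X_{i_1}\times\dots\times X_{i_s}$ for each monomial $x_{i_1}\cdots x_{i_s}$ of $p_j$. Thus $|Y_j|=p_j(\vec x)$. Unary predicates name $I$, each $X_i$ and each summand. Binary relations give the coordinate projections.

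The remaining elements form the *rows* $Y_j\times\{i\}$, for $j\in\{1,2\}$ and $i\in I$. They satisfy no unary predicate. There are four further binary relations:

- $<$ linearly orders the base, by parts and then lexicographically. It also orders each row as a copy of $Y_j$, and relates no other pairs.
- $\mathrm{Ind}$ sends $(y,i)$ to $i$.
- $\mathrm{Prev}$ sends $(y,1)$ to $y$, and $(y,i)$ to $(y,i-1)$ for $i>1$.
- $\mathrm{Loop}=\{(u,u),(u',u')\}$, where $u,u'$ are the least elements of the two rows of index $d$.

The structure $A'(\vec x,d)$ differs only in having $\mathrm{Loop}=\{(u,u'),(u',u)\}$.

Let $\alpha_n$ be an FO sentence stating the following.

1. The named parts are disjoint, all $X_i$ are nonempty, and $|X_1|=n$. The projections identify each summand bijectively with its product.
2. The relation $<$ is a disjoint union of linear orders. One of them is on the base, and the others are called rows.
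3. The relation $\mathrm{Ind}$ is a function from row elements to $I$. It is constant on each row, and each index has exactly two rows.
4. The relation $\mathrm{Prev}$ is a function on row elements. It maps the two rows of the least index bijectively onto $Y_1$ and $Y_2$, one each. It maps the two rows of any other index bijectively onto those of the preceding index, one each.
5. The relation $\mathrm{Loop}$ is contained in the identity.

If $x_1=n$, then $A(\vec x,d)\models\alpha_n$ and $A'(\vec x,d)\not\models\alpha_n$.

Let $k$ be the largest number of nodes of a template in $\mathcal T$, and put $m=2k+1$. Encode a structure $A$ as an undirected graph $g(A)$. Elements become nodes labelled by their unary predicates. Each pair $(y,z)$ in a relation $R$ becomes a path from $y$ to $z$ with $m$ new inner nodes, labelled $(R,1),\dots,(R,m)$. Call all these labels *core labels*. The graph is bipartite, with the odd-numbered inner nodes on one side. As $m$ is fixed, an FO sentence $\theta_n$ says that a graph is isomorphic to $g(A)$ for some $A\models\alpha_n$.

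**Proposition 21.** *If $n\notin\mathrm{Sol}$, the truth of $\theta_n$ in a loop-free graph is determined by its multiset of 1-WL colours in round $2m+3$.*

*Proof.* Let $A\models\alpha_n$ and put $x_i=|X_i|$. By induction along $I$, the two rows of each index have sizes $p_1(\vec x)$ and $p_2(\vec x)$, which differ. A base element is identified by its number of $<$-predecessors. A row element is identified by its index and its numbers of predecessors and successors.

In $g(A)$, these numbers are visible in round $1$. The colour of the index arrives $m+1$ rounds later. An inner node is identified by its label and the two ends of its path. Hence all nodes have distinct colours in round $2m+2$.

If another graph has the same multiset in round $2m+3$, matching equal colours gives a label-preserving bijection. The last round determines the out-neighbours of every node, so this bijection is an isomorphism. ∎

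From now on, $\mathrm{AP}$ is large enough to encode the finitely many labels that we use. The required size depends only on $\mathcal T$. Our formulae and networks ignore any further information in the labels.

**Proposition 22.** *In cases (A) and (B), there are pointed undirected graphs $G(\vec x,d)$ and $G'(\vec x,d)$, and FO classifiers $\varphi_n$, with the following properties. If $x_1=n$, then $\varphi_n$ holds in $G(\vec x,d)$ and fails in $G'(\vec x,d)$. If $n\notin\mathrm{Sol}$, then $\varphi_n$ is captured by a $\mathcal T$-GNN.*

*Proof.* In case (A), take $g(A(\vec x,d))$ and $g(A'(\vec x,d))$, pointed at the least base element. Let $\varphi_n$ evaluate $\theta_n$ with loops ignored. The templates $T_1$ and $T_2$ give each node the multiset of all 1-WL colours, so Proposition 21 applies.

In case (B), let $T\in\mathcal T$ be connected and not a star. We use it to simulate a readout. Obtain a connected simple graph $H$ with a cycle from the $E^+$-graph of $T$, as follows.

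- (i) If the $E^+$-graph has a cycle, leave it unchanged.
- (ii) If it is a tree and $E^-$ contains a pair $zz'$, add that edge.
- (iii) Otherwise, identify two nodes $z,z'$ at distance three.

Let $o\in H$ be the image of the root. Fix a cycle $a,b,w_1,\dots,w_s,a$ in $H$, with $s\ge1$, and a spanning tree $H_0$ containing $ab$.

Each node of an input graph now has a *sort* in $H$, in addition to a core label. A node of sort $t$ is *correct* if all its neighbours have sorts adjacent to $t$, and it has exactly one neighbour of each sort $t'\notin\{a,b\}$ adjacent to $t$. A map from $H$, $H_0$ or $T$ is *sorted* if it sends each node to a node of the corresponding sort. Let the FO formula $\chi(v)$ say:

- $v$ has sort $w_s$, and all nodes within distance $3k$ of $v$ are correct;
- every sorted homomorphism from $H_0$ that sends $o$ within distance $2k$ of $v$ is a homomorphism from $H$.

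*A $\mathcal T$-GNN captures $\chi$.* The first condition is in GML, so assume that it holds. The second says that, at each node $y$ of sort $o$ within distance $2k$, the numbers of sorted homomorphisms from $H_0$ and from $H$ with $o\mapsto y$ are equal. For a tree, this number is computed by edge aggregation from the leaves.

In (i), sorted homomorphisms from $H$ are exactly sorted embeddings of $T$, because correctness enforces the non-edges. In (ii) and (iii), a sorted homomorphism from the $E^+$-tree fails to be an embedding exactly when the images of $z,z'$ are adjacent or equal, respectively. These are precisely the sorted homomorphisms from $H$. Their number is thus a tree count minus an embedding count. So $\chi$ is determined by a fixed number of rounds of colour refinement with $\mathcal T$.

*The formula $\chi$ makes a readout possible.* Suppose that $\chi(v)$ holds. Let $v'$ be the unique node reached from $v$ along the sorts $w_s,\dots,w_1$. Let $K_v$ be the graph, with core labels, induced by the neighbours of $v$ of sort $a$ and the neighbours of $v'$ of sort $b$.

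Consider an edge between sorts $a$ and $b$ with one end in $K_v$. Both ends are within distance $k$ of $v$. By correctness, the edge extends to a sorted homomorphism $f$ from $H_0$. By $\chi$, this is a homomorphism from $H$. Uniqueness of neighbours gives $f(w_s)=v$ or $f(w_1)=v'$, and then gives both. Hence both ends of the edge lie in $K_v$.

It follows that 1-WL on core labels, run only along edges between sorts $a$ and $b$, gives the nodes of $K_v$ their colours in $K_v$. A further $k$ rounds bring the multiset of these colours to $v$. Let $\varphi_n(v)$ be the FO formula saying that $\chi(v)$ holds and $K_v\models\theta_n$. By Proposition 21, it is captured by a $\mathcal T$-GNN when $n\notin\mathrm{Sol}$.

Finally, give the two sides of $g(A(\vec x,d))$ the sorts $a$ and $b$. Add one *hub* of each other sort, with a fixed core label, and join it to all nodes whose sorts are adjacent to its own in $H$. Point the graph at the hub $v$ of sort $w_s$. This is $G(\vec x,d)$. It satisfies $\chi$ and has $K_v=g(A(\vec x,d))$. Construct $G'(\vec x,d)$ from $A'(\vec x,d)$ in the same way. ∎

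**Proposition 23.** *If $p_1(\vec x)=p_2(\vec x)$ and $d>lk+1$, no $l$-layer $\mathcal T$-GNN distinguishes the pointed graphs $G=G(\vec x,d)$ and $G'=G'(\vec x,d)$ constructed above.*

*Proof.* Give a row element $(y,i)$ *level* $i$. Give the same level to the inner nodes of every path that encodes a pair with first entry $(y,i)$. Other nodes have no level. An edge between two nodes with levels joins equal or consecutive levels.

The order isomorphism between $Y_1$ and $Y_2$ induces an involution $\sigma$ on the nodes of level at least two. It preserves levels, labels, edges among these nodes, and their edges to nodes without a level. For $j\ge1$, let $\sigma_j$ apply $\sigma$ above level $j$ and fix all other nodes. On any set that avoids level $j$, the map $\sigma_j$ is an isomorphism of induced subgraphs of $G$.

We claim that $\mathrm{col}_G^t(v)=\mathrm{col}_G^t(\sigma v)$ whenever $v$ has level greater than $tk+1$. This is clear for $t=0$. For the inductive step, an embedding $f$ at $v$ avoids one of the $k$ levels $(t-1)k+2,\dots,tk+1$. Take the least such level $j$, and send $f$ to $\sigma_j\circ f$. Since levels are preserved, this is a bijection onto the embeddings at $\sigma v$. By induction, it preserves the colours of round $t-1$. This proves the claim.

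Let $a_1,\dots,a_m$ and $b_1,\dots,b_m$ be the inner nodes of the $\mathrm{Loop}$-paths at $u$ and $u'$. They have level $d$, so $a_i$ and $b_i$ have equal colours in $G$ up to round $l$. The graph $G'$ arises by replacing the edges $a_mu$ and $b_mu'$ with $a_mu'$ and $b_mu$.

For $1\le j\le2k$, let $\tau_j$ exchange $a_i$ and $b_i$ for all $i>j$. On any set that avoids $a_j$ and $b_j$, it is an isomorphism from an induced subgraph of $G$ to one of $G'$. Put $J_v=\{k+1,\dots,2k\}$ if $v\in\{a_i,b_i\}$ for some $i\le k$, and $J_v=\{1,\dots,k\}$ otherwise. Then $v^*=\tau_jv$ is independent of $j\in J_v$, and $v\mapsto v^*$ is a permutation.

We show by induction on $t\le l$ that $\mathrm{col}^t_{G'}=\mathrm{col}^t_G$ at all nodes. Send an embedding $f$ at $v$ in $G$ to $\tau_j\circ f$, where $j\in J_v$ is least such that $f$ avoids $a_j$ and $b_j$. This is a bijection onto the embeddings at $v^*$ in $G'$. By the induction hypothesis and the claim, it preserves the colours of round $t-1$. Thus
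$$\mathrm{col}^t_{G'}(v^*)=\mathrm{col}^t_G(v)=\mathrm{col}^t_G(v^*).$$
In particular, the distinguished nodes have equal colours in round $l$. ∎

### 6.2 Non-existence of an effective syntax

**Theorem 24.** *In cases (A) and (B), for all sufficiently large $\mathrm{AP}$, there is no effective syntax for $\mathcal T$. In particular, the FO classifiers captured by ACR-GNNs have no effective syntax, over loop-free directed graphs or over undirected graphs.*

*Proof.* Say that an FO formula $\psi$ *separates for $n$* if it holds in every $G(\vec x,d)$ and fails in every $G'(\vec x,d)$ with $x_1=n$.

This property of $(\psi,n)$ is decidable. Consider the word with $r+1$ consecutive blocks of distinct letters, of lengths $x_1,\dots,x_r,d$. The nodes of both graphs are tuples of positions of this word, of bounded length and with finitely many possible tags. Their labels, edges and distinguished nodes are FO-definable from the order and the letters. Thus both graphs are obtained by fixed many-dimensional FO interpretations. Separation therefore reduces effectively to the validity of an FO sentence over finite words, which is decidable.

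Suppose that $\Psi$ is an effective syntax. If $n\notin\mathrm{Sol}$, then by Proposition 22 some $\psi\in\Psi$ is equivalent to $\varphi_n$, and it separates for $n$. If $n\in\mathrm{Sol}$, then no $\psi\in\Psi$ separates for $n$. Indeed, $\psi$ is captured by a network with some number $l$ of layers, and Proposition 23 applies to a solution $\vec x$ with $d>lk+1$.

Hence $n\notin\mathrm{Sol}$ if and only if some member of $\Psi$ separates for $n$. This makes the complement of $\mathrm{Sol}$ recursively enumerable, a contradiction. ∎

**Corollary 25.** *Let $\mathcal T$ be a finite set of connected templates containing $T_1$, and consider undirected graphs. If all templates are stars, the FO classifiers captured by $\mathcal T$-GNNs are exactly those of $\mathrm{GML}(\mathcal T)$. Otherwise, for all sufficiently large $\mathrm{AP}$, they have no effective syntax.*

*Proof.* The second claim is Theorem 24. For the first, the coloured embeddings of a star rooted at its centre are determined by the multiset of neighbour colours. For a star rooted at a leaf mapped to $v$, use that multiset at each neighbour of $v$, with one copy of the colour of $v$ removed. Two rounds of 1-WL therefore simulate one round for $\mathcal T$, and each $\mathcal T$-GNN is equivalent to an AC-GNN.

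By Barceló et al. (2020), an FO classifier captured by an AC-GNN over undirected graphs is definable in GML, and hence in $\mathrm{GML}(\mathcal T)$. The converse follows from Proposition 16, since $\mathrm{GML}(\mathcal T)$ translates into FO. ∎

## 7 Conclusions and Future Work

For every finite set of templates, MSO-definability on frames forces bounded counting, even in computations of unbounded depth. This gives exact characterisations of fixed-depth, recurrent and halting template GNNs relative to MSO. For the edge template, and for cones in the first two models, definability on graphs is enough. With readout, or with edges and a connected non-star template over undirected graphs, even the expressible FO classifiers have no effective syntax.

**Open questions and future work.**

- Our passage from MSO to automata uses maximal boxes and provides no complexity bound. What is the cost of the translation?
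- Theorem 24 concerns arbitrary aggregation and combination functions. Does it hold for the sum-and-ReLU networks studied by Funk and Kojelis (2026)?
- Can Corollary 25 be extended to directed graphs and to all disconnected templates?
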